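\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}

\title{The Exact Power of Gaussian Conditional Independence Tests\\ Beyond Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the number $p$ of conditioning variables is at least the sample size $n$, tests of partial correlation usually owe their level to structural assumptions. We determine what is possible when the level must hold for every Gaussian null. For all $p\ge n$, every level and every rank $r$ of the partial cross-covariance, we find the maximal power exactly: it is the power of the best test between two normalized Wishart laws with $p$ and $p+r$ degrees of freedom. The value has an explicit normal limit, which is the power envelope at every alternative whose nonzero partial canonical correlations $\rho_j$ are of larger order than $n^{-1/2}$. For a single partial correlation at level $0.05$ and $p=2n$, this envelope is $0.091$, however strong the correlation and however simple the covariates. Dependence between blocks can nevertheless be detected with $n\ll p$. When $p/n$ stays away from one, a consistent valid test exists if and only if $\sum_j\rho_j^2/(\rho_j^2+1/n)$ is of larger order than $p/n$. A projection test, valid in finite samples, reaches the threshold in a coordinate-dense factor model with unknown parameters. Finally, assuming rank-one alignment leaves the bound unchanged at some alternatives and permits valid tests with oracle power at others, according to the sign of a product of three partial correlations.
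\end{abstract}

\section{Introduction}

Partial correlation describes the dependence that is left between two variables once a set of covariates has been accounted for. For Gaussian data it vanishes exactly under conditional independence. Every edge reported in a Gaussian graphical model is therefore a claim that a partial correlation is nonzero.

With few covariates, the classical $t$-test supports such a claim at a level that holds for every covariance matrix. With $p\ge n$ covariates and $n$ observations, that test is undefined. Inference in this regime rests on further assumptions, such as sparsity \citep{ren} or a bounded spectrum \citep{kv,lu}.

\citet{lin} propose another route. They learn a one-dimensional projection of the covariates from a training sample and apply the classical test to the remaining data. For hypotheses about means, this device gives exact tests in any dimension \citep{lili}. For partial correlations it is exact only for the projected null; see also \citet{thams} on the bias caused by reducing the conditioning variable. \citet{lin} recover the original null asymptotically, assuming that the two regression vectors are aligned and that their direction can be learned. This leaves a basic question. Can structure be used for power alone, as it is for means, while the level holds for all Gaussian laws, or at least for all aligned ones?

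Earlier answers are negative but partial. \citet{sp} proved that no test has power above its size against a nonparametric null. \citet{lsp} proved the same for Gaussian data with infinite-dimensional covariates. Their construction keeps the law of the covariates fixed. In finite dimension, this hides a confounder of fixed strength only when $p$ is at least of order $n^2$, the detection boundary for dense regression signals \citep{itv}. The closest work is that of \citet{eldan}, who compared the identity covariance with the projection onto a random hyperplane. He showed that a sample size proportional to $p$ is needed to tell zero from perfect partial correlation. \citet{kv} give a related bound for the noise variance. These results do not identify the attainable power, or the alternatives that can be detected.

We settle both points, allowing the two tested variables to be vectors. Theorem~\ref{thm:exact} gives the maximal power for every $p\ge n$, every level and every rank of the dependence. Theorem~\ref{thm:limit} shows that its limit is attained at every alternative whose nonzero partial canonical correlations exceed the noise scale. Theorem~\ref{thm:iff} gives a necessary and sufficient condition for consistent testing along arbitrary sequences of alternatives. Theorem~\ref{thm:align} treats the aligned model of \citet{lin}.

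Our least favourable null is a rescaled, higher-rank version of Eldan's. The main new step is to show that it is exactly least favourable, which requires tests whose level holds at every other null. We obtain them from a stochastic ordering of Gaussian Gram matrices. The resulting picture is simple. The covariates can conceal about $p/n$ confounders of arbitrary strength, and no more. One strong partial correlation therefore cannot be certified when $p\gg n$, whereas many of them together can.

Section~\ref{s2} describes the model and the least favourable null. Section~\ref{s3} states the testing results, Section~\ref{s4} evaluates them numerically, and Section~\ref{s5} discusses their limits. All proofs are in the appendices.

\section{Model setup and hidden confounders}\label{s2}

\subsection{Model setup and the power envelope}

We observe $n$ independent copies of $(X,Y,Z)\sim N(0,\Sigma)$, where $X\in\R^k$, $Y\in\R^l$, $Z\in\R^p$ and $\Sigma\succ0$. Throughout, $p\ge n$ unless stated otherwise. Bold letters denote data matrices with $n$ rows. Let $\Omega$ be the partial covariance matrix of $(X,Y)$ given $Z$. The null hypothesis is
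\[
\mathcal N=\{\Sigma\succ0:\Omega_{XY}=0\}.
\]
The \emph{partial canonical correlations} $1>\rho_1\ge\dots\ge\rho_r>0$ are the nonzero singular values of $\Omega_{XX}^{-1/2}\Omega_{XY}\Omega_{YY}^{-1/2}$. We call $r=r(\Sigma)$ the rank of the alternative. For scalar $X$ and $Y$, an alternative has $r=1$ and $\rho_1=|\rho|$, where $\rho$ is the partial correlation.

Fix $\alpha\in(0,1)$, and let $z=\Phi^{-1}(1-\alpha)$. A possibly randomized test $\phi$ is \emph{valid} if $\E_\Sigma\phi\le\alpha$ for all $\Sigma\in\mathcal N$. The \emph{power envelope} is
\[
\pi_\alpha(\Sigma)=\sup\{\E_\Sigma\phi:\phi\text{ is valid}\}.
\]
The test in this supremum may depend on $\Sigma$. An upper bound on $\pi_\alpha(\Sigma)$ thus applies even to an analyst who guesses the truth perfectly.

The null is preserved by the invertible maps $(X,Y,Z)\mapsto(A_1X+B_1Z,\ A_2Y+B_2Z,\ A_3Z)$. Such a map brings any $\Sigma$ to \emph{canonical form}. In this form $Z\sim N(0,I_p)$ is independent of $(X,Y)$, both $X$ and $Y$ are standard normal, and $\cov(X_j,Y_j)=\rho_j$, $j\le r$, are the only nonzero cross-covariances. Equivalently,
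\begin{equation}\label{eq:latent}
X_j=\sqrt{\rho_j}\,H_j+\sqrt{1-\rho_j}\,e_j,\qquad
Y_j=\sqrt{\rho_j}\,H_j+\sqrt{1-\rho_j}\,e_j',\qquad j\le r,
\end{equation}
with independent standard normal $H_j,e_j,e_j'$. Hence $\pi_\alpha(\Sigma)$ depends on $\Sigma$ only through $\rho_1,\dots,\rho_r$. Neither sparsity nor factor structure in the alternative can raise it.

\subsection{Hiding confounders among the covariates}

For $m\ge n$, let $K_m$ have the law of $W_n(m,I_n)/m$, a normalized $n\times n$ Wishart matrix with $m$ degrees of freedom. For an $n\times n$ matrix $K\succ0$, put
\[
D(K)=\tr K-\log\det K-n,\qquad D_m=D(K_m).
\]
The first lemma turns latent variables into linear functions of the covariates.

\begin{lemma}\label{lem:hide}
Let $q=p+m$ with $m\ge0$. Suppose that under $\Sigma$
\[
Z=A\xi,\qquad (X,Y)=B\xi+e,
\]
where $\xi\sim N(0,I_q)$ and $e\sim N(0,\Omega_0)$ are independent and $\Omega_0\succ0$. Let $E$ be a uniformly distributed $p$-dimensional subspace of $\R^q$, with orthogonal projector $P_E$. Let $\Sigma_E$ be the covariance matrix obtained by taking $\xi\sim N(0,\frac qpP_E)$ instead.

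Then, for almost every $E$, the matrix $\Sigma_E$ is positive definite, $\xi$ is a linear function of $Z$ under $\Sigma_E$, and the partial covariance is $\Omega_0$. Moreover, for every test $\phi$ there is a $[0,1]$-valued function $\bar\phi$ such that
\[
\E_\Sigma\phi=\E\bar\phi(K_q),\qquad \int\E_{\Sigma_E}\phi\,dE=\E\bar\phi(K_p).
\]
\end{lemma}

The second lemma shows that no other covariance of rank $p$ imitates a higher rank more successfully.

\begin{lemma}\label{lem:rank}
Let $\Xi$ have $n$ independent, identically distributed centered Gaussian rows whose covariance matrix has rank $m\ge n$. Then $\Pr\{D(\Xi\Xi^\top)\le c\}\le\Pr(D_m\le c)$ for every $c$.
\end{lemma}

\section{Hypothesis testing without structural assumptions}\label{s3}

\subsection{The maximal power in finite samples}

Define $c_\alpha$ by $\Pr(D_p\le c_\alpha)=\alpha$, and let
\[
\Pi_\alpha(n,p,r)=\Pr(D_{p+r}\le c_\alpha).
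\]

\begin{theorem}[Exact maximal power]\label{thm:exact}
For all $p\ge n\ge1$, $1\le r\le\min(k,l)$ and $\alpha\in(0,1)$,
\[
\sup_{\Sigma:\,r(\Sigma)=r}\pi_\alpha(\Sigma)=\Pi_\alpha(n,p,r).
\]
Furthermore,
\begin{equation}\label{eq:tv}
\alpha<\Pi_\alpha(n,p,r)\le\alpha+\frac{r(n+2)}{4(p-n+1)}.
\end{equation}
\end{theorem}

Thus a valid test with nontrivial power exists for every finite $p$. For fixed $r$, however, its power is at most $\alpha+O(n/p)$ at every alternative as $p/n\to\infty$. The same constant limits confidence sets.

\begin{corollary}\label{cor:ci}
Let $k=l=1$, and let $\mathcal C$ be a confidence set for $\rho$ with coverage at least $1-\alpha$ for all $\Sigma\succ0$. At every $\Sigma$, the expected length of $\mathcal C$ is at least $2\{1-\Pi_\alpha(n,p,1)\}$.
\end{corollary}

\subsection{The power at a given alternative}

The supremum in Theorem~\ref{thm:exact} is approached as the correlations tend to one. In large samples, much weaker correlations give the same power. Define
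\[
\sigma(x)=\Bigl\{\frac{-\log(1-x)-x}{2}\Bigr\}^{1/2}\quad(0<x<1),\qquad\sigma(1)=\infty.
\]
The same function governs the detection of a spike in a spherical covariance matrix \citep{omh}. It satisfies $\sigma(x)\ge x/2$, and $\sigma(x)\sim x/2$ as $x\to0$.

\begin{theorem}[Asymptotic envelope]\label{thm:limit}
Let $n\to\infty$, with $p\ge n$, $r\ge1$, $k$ and $l$ varying arbitrarily. Then
\[
\Pi_\alpha(n,p,r)=\Phi\{r\sigma(n/p)-z\}+o(1).
\]
For every sequence of alternatives of rank $r$ with $n\rho_r^2\to\infty$,
\[
\pi_\alpha(\Sigma)=\Phi\{r\sigma(n/p)-z\}+o(1).
\]
\end{theorem}

Above the scale $n^{-1/2}$, the size of the correlations is irrelevant and only their number matters. In particular, a fixed nonzero scalar partial correlation can be detected consistently if and only if $p/n\to1$.

To cover all alternatives, including those with many weak correlations, define
\[
d_\Sigma(\lambda)=\sum_{j=1}^r\frac{\rho_j^2}{\rho_j^2+\lambda},\qquad
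\Lambda=\frac np\,d_\Sigma(1/n).
\]
This is a regularized effective dimension of the kind used by \citet{lin}, but it is computed from the dependence being tested and not from the covariates.

\begin{theorem}[Detectable alternatives]\label{thm:iff}
Let $p\ge n\ge2$, let $\Sigma$ be any alternative, and put
\[
\mathcal K=\min_{0\le m\le r}\Bigl\{\frac{m^2n(n+3)}{8(p-n+1)^2}+\frac{n(n+1)}p\sum_{j>m}\frac{\rho_j^2}{1-\rho_j^2}\Bigr\}.
\]
Then
\[
1-\frac{1500}\alpha\Bigl(\frac1{\sqrt\Lambda}+\frac1n\Bigr)\le\pi_\alpha(\Sigma)\le
\min\Bigl\{\alpha+\sqrt{\mathcal K/2},\ 1-e^{-(\mathcal K+\log2)/(1-\alpha)}\Bigr\}.
\]
Consequently, if $n\to\infty$ and $\liminf p/n>1$, then
\[
\pi_\alpha(\Sigma)\to1\quad\Longleftrightarrow\quad\Lambda\to\infty,
\]
and $\pi_\alpha(\Sigma)\to\alpha$ whenever $\Lambda\to0$.
\end{theorem}

For $r\ll p$ correlations of constant size, the critical sample size is $p/r$. It can be far smaller than the number of conditioning variables, although nothing is assumed under the null beyond Gaussianity.

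\subsection{Feasible reduction and inferential implementation}

The lower bound in Theorem~\ref{thm:iff} comes from an explicit test. It takes as input a pilot matrix $\widetilde\Sigma\succ0$ and a number $\lambda>0$. Use coordinates in which $\widetilde\Sigma$ is canonical, with partial canonical correlations $\tilde\rho_1,\dots,\tilde\rho_r$, and discard the other coordinates of $X$ and $Y$. Set
\[
w_j=\frac{\tilde\rho_j}{\tilde\rho_j^2+\lambda},\qquad a_j=w_j\tilde\rho_j,\qquad s=\sum_ja_j,\qquad
V=\bigl((\sqrt{w_j}X_j)_j,\ (\sqrt{w_j}Y_j)_j,\ Z\bigr).
\]
Let $\Gamma$ and $\Gamma_1$ be the covariance matrices of $V$ under $\Sigma$ and $\widetilde\Sigma$, and define
\[
Q=\|\Gamma-\Gamma_1\|_F^2,\qquad L=\sum_j(1-a_j)\{a_j-w_j\cov_\Sigma(X_j,Y_j)\}.
\]
Both vanish when the pilot is correct. In contrast, we show that every null satisfies
\begin{equation}\label{eq:certificate}
Q+2L\ge s.
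\end{equation}

Estimate $L$ by $\widehat L$, replacing each covariance by the sample mean of $X_jY_j$. Let $S_1$ and $S_2$ be the second-moment matrices of $V$ in two disjoint subsamples of size $n_0=\lfloor n/2\rfloor$, and set
\begin{equation}\label{eq:Qhat}
\widehat Q=\tr\{(S_1-\Gamma_1)(S_2-\Gamma_1)\}.
\end{equation}
This is a split-sample form of the covariance test statistic of \citet{caima}. Finally, let $\eta=(p/s+4/\lambda+1)/n_0$.

\begin{proposition}\label{prop:test}
Let $p\ge n\ge2$. The test that rejects when
\[
\eta\le\alpha/100,\qquad\widehat Q\le s/4\qquad\text{and}\qquad\widehat L\le s/8
\]
is valid for every pilot and every $\lambda$. If $\eta\le\alpha/100$, its power is at least $1-100\eta$ at every $\Sigma$ with $Q\le s/8$ and $L\le s/16$.
\end{proposition}

Combining this test with a learned projection gives a valid counterpart of the procedure of \citet{lin}.

\paragraph{Algorithm 1 (certified projection test).}
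\begin{enumerate}
\item Split the sample into training and evaluation parts of sizes $n_1$ and $n_2$.
\item From the training part, choose $P\in\R^{p\times t}$ with orthonormal columns and $t\le n_2-2$, an orthonormal complement $P_\perp$, and $\lambda>0$. Also choose a pilot for the covariance $\Sigma^P$ of $(X,Y,P_\perp^\top Z)$ given $P^\top Z$.
\item In the evaluation part, express the columns of $(\mathbf X,\mathbf Y,\mathbf ZP_\perp)$, after projecting out $\mathbf ZP$, in an orthonormal basis of $\operatorname{col}(\mathbf ZP)^\perp$ that depends only on $\mathbf ZP$.
\item Apply Proposition~\ref{prop:test} to the resulting $n_2-t$ rows, with $p-t$ in place of $p$.
\end{enumerate}

Given the training part, these rows are independent $N(0,\Sigma^P)$ vectors, and $\Sigma^P$ has the same partial covariance as $\Sigma$. The algorithm is therefore valid for the original null, whatever projection is learned.

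\paragraph{An explicit coordinate-dense model.}
We take the factor model of \citet{lin} with vector responses. Let $Z\sim N(0,I_p+\ell\ell^\top)$ with $\|\ell\|^2\asymp p$, let $H$ be $\ell^\top Z$ scaled to unit variance, and let
\[
(X,Y)=bH+\varepsilon,\qquad\varepsilon\sim N(0,\Omega)\text{ independent of }Z.
\]
Assume that $k=l\le\sqrt p$, that $\|b\|^2=O(k)$, and that the eigenvalues of $\Omega$ are bounded away from zero and infinity. The parameters $\ell$, $b$ and $\Omega$ are unknown. Run Algorithm 1 with $n_1=\lfloor n/2\rfloor$ and $\lambda=1$, and let $P$ be the first training covariate vector, normalized. Use the pilot $\widetilde\Omega\oplus I_{p-1}$, where $\widetilde\Omega$ is the residual covariance of $(X,Y)$ given $P^\top Z$ in the other training observations.

\begin{corollary}\label{cor:dense}
In this model, the power of Algorithm 1 tends to one if $(n/p)\sum_j\rho_j^2\to\infty$.
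\end{corollary}

If the nonzero $\rho_j$ are bounded below and $\liminf p/n>1$, Theorem~\ref{thm:iff} shows that this condition is also necessary, even for tests that know $\Sigma$. When $r\asymp\sqrt p$, any sample size $n\gg\sqrt p$ suffices.

\subsection{Testing under rank-one alignment}

Let $k=l=1$. Following \citet{lin}, call $\Sigma$ \emph{aligned} if $\E(X\mid Z)=c_XH$ and $\E(Y\mid Z)=c_YH$ for some linear function $H$ of $Z$ with unit variance. We now require level $\alpha$ only over aligned nulls. For an aligned law, let $\omega$ be the product of the three partial correlations of the triple $(X,Y,H)$. It has the sign of
\begin{equation}\label{eq:omega}
\Omega_{XY}\Bigl(c_X-\frac{\Omega_{XY}}{\Omega_{YY}}c_Y\Bigr)\Bigl(c_Y-\frac{\Omega_{XY}}{\Omega_{XX}}c_X\Bigr).
\end{equation}
For small $\rho$ and fixed nonzero loadings, this is the sign of $\rho\,c_Xc_Y$.

Choose any $P\ne0$ in $\R^p$ from the training sample, and put $T=P^\top Z$. From $n_2\ge3$ evaluation observations, compute the usual $t$-statistics $t_1,t_2,t_3$ for the partial correlations of $(X,Y)$, $(X,T)$ and $(Y,T)$, each given the remaining member of the triple. Let $t(a)$ be the upper $a$-quantile of Student's distribution with $n_2-2$ degrees of freedom. For $\alpha<1/2$ and $0<\alpha'<\alpha/2$, the \emph{sign test} rejects when
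\[
t_1t_2t_3<0,\qquad|t_1|>t(\alpha-2\alpha'),\qquad\min(|t_2|,|t_3|)>t(\alpha').
\]

\begin{theorem}[Alignment dichotomy]\label{thm:align}\leavevmode
\begin{enumerate}
\item Let $p\ge n$. At every aligned alternative with $\omega>0$, every test with level $\alpha$ over aligned nulls has power at most $\Pi_\alpha(n,p,1)$.
\item For every $p$ and every choice of $P$, the sign test has level $\alpha$ over aligned nulls.
\item Consider aligned alternatives with $\omega<0$ and $\sqrt{n_2}\,|\rho|\to h\in[0,\infty]$ as $n_2\to\infty$. Suppose that $\cov(X,Y,H)$ stays in a compact set of positive definite matrices and that the two partial correlations involving $H$ stay away from zero. If $\var(H\mid P^\top Z)=o_p(n_2^{-1/2})$ and $\alpha'=1/n_2$, the power of the sign test tends to $\Phi(h-z)$.
\end{enumerate}
\end{theorem}

The limit in part 3 is the power of the one-sided oracle test on the evaluation sample. The quantity $\var(H\mid P^\top Z)$ is the relative retention loss of \citet{lin}, and their ridge direction achieves the required rate under their learning conditions. When $\omega<0$, these conditions are thus needed only for power. When $\omega>0$, some restriction of the null beyond alignment is unavoidable. The proof uses the classical description of three-variable one-factor models \citep[see][]{bekker}.

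\section{Numerical illustration}\label{s4}

Table~\ref{tab} evaluates the limit in Theorem~\ref{thm:limit}. No simulation is involved.

\begin{table}[h]
\centering
\caption{Limiting power envelope at level $0.05$.}\label{tab}
\begin{tabular}{rrrrrr}
\toprule
$p/n$&$\sigma(n/p)$&$r=1$&$r=5$&$r=20$&$r=100$\\
\midrule
1.1&0.863&0.217&0.996&1.000&1.000\\
2&0.311&0.091&0.464&1.000&1.000\\
5&0.108&0.062&0.134&0.694&1.000\\
20&0.025&0.053&0.065&0.128&0.815\\
\bottomrule
\end{tabular}
\end{table}

In the simulation designs of \citet{lin}, $c_X=-c_Y$ and the residual variances are equal. By \eqref{eq:omega}, $\omega$ then has the sign of $-\rho$, so their alternatives $\rho=\pm0.2$ fall on opposite sides of Theorem~\ref{thm:align}. In Design 1, with $n=500$, $p=1000$ and $\rho=-0.2$, they report power $0.986$. The total variation bound behind \eqref{eq:tv} is below $0.251$ here. Up to Monte Carlo error, their test must therefore reject some aligned null with probability at least $0.73$. This is compatible with their theory, which covers only nulls that satisfy their learning conditions.

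\section{Discussion}\label{s5}

When $p\ge n$, the power available to a valid test is governed by the effective number of partial canonical correlations, measured against $p/n$. Structure in the alternative can make this power attainable from data, but cannot increase it. Alignment, when assumed under the null as well, helps only on one side of an explicit sign condition.

The results have several limits. The tests that attain the constants in Theorems~\ref{thm:exact} and~\ref{thm:limit} are tailored to the alternative. The constants in Proposition~\ref{prop:test} are conservative. When correlations of order $n^{-1/2}$ dominate, we determine the detection boundary but not the limiting power. The least favourable nulls have nearly singular covariate covariance, and a known lower bound on its eigenvalues leads to a different problem \citep{lu}. Finally, our upper bounds on power extend to any larger null, including unknown means and non-Gaussian laws, but our level guarantees use Gaussianity.

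\appendix
\section*{Appendices}

\section{Wishart calculations and proofs for Section \ref{s2}}

The measure $\mu(dK)=(\det K)^{-(n+1)/2}dK$ on positive definite matrices is invariant under $K\mapsto AKA^\top$ for invertible $A$. By the Wishart density formula \citep[Chapter 3]{muirhead}, $K_m$ has $\mu$-density
\begin{equation}\label{eq:family}
\exp\{-mD(K)/2-\psi(m)\},\qquad
\psi(m)=\frac{mn}2-\frac{mn}2\log\frac m2+\log\Gamma_n(m/2),
\end{equation}
where $\Gamma_n$ is the multivariate gamma function. This is a one-parameter exponential family for real $m>n-1$. The function $D$ is strictly convex with compact sublevel sets, and $D_m$ has a continuous, strictly increasing distribution function on $(0,\infty)$.

The trigamma function lies between $1/x$ and $1/x+1/x^2$. Hence, for some $\theta_i\in(0,1)$,
\begin{equation}\label{eq:psi2}
\psi''(m)=\sum_{i=0}^{n-1}\Bigl\{\frac i{2m(m-i)}+\frac{\theta_i}{(m-i)^2}\Bigr\}\le\frac{n(n+3)}{4(m-n+1)^2}.
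\end{equation}
Since $\E D_m=-2\psi'(m)\to0$ as $m\to\infty$, integration gives
\begin{equation}\label{eq:kl}
\E D_p\le\frac{n(n+3)}{2(p-n+1)},\qquad
\operatorname{KL}(K_p\,\|\,K_{p+m})\le\frac{m^2}2\sup_{x\ge p}\psi''(x)\le\frac{m^2n(n+3)}{8(p-n+1)^2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
The matrix $A$ has rank $p$, so its restriction to $E$ is invertible for almost every $E$. Then $Z$ is nondegenerate and determines $\xi$ linearly. This gives the claims about $\Sigma_E$.

Let $\Xi$ be the $n\times q$ data matrix of $\xi$, and let $K=\Xi\Xi^\top/q$. Under $\Sigma$, $K$ has the law of $K_q$. Under each $\Sigma_E$, it has the law of $K_p$. Both under $\Sigma$ and under the mixture over $E$, the law of $\Xi$ is invariant under right multiplication by orthogonal matrices. In both cases, therefore, $\Xi=(qK)^{1/2}O$, where $O$ is independent of $K$ and uniform among matrices with orthonormal rows. The data are a fixed function of $\Xi$ and independent noise. Thus $\bar\phi(K)=\E(\phi\mid K)$ is the same function in both cases.
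\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
We have $\Xi\Xi^\top\overset d=G\Delta G^\top$, where $G$ is an $n\times m$ standard Gaussian matrix and $\Delta\succ0$ is diagonal. Write $G=(mK_m)^{1/2}O$ as above, and put $\Psi=mO\Delta O^\top$. Then $\Psi\succ0$ is independent of $K_m$, and $G\Delta G^\top$ has the same eigenvalues as $\Psi^{1/2}K_m\Psi^{1/2}$.

Condition on $\Psi$ and use the argument of \citet{sn}. The sets $C=\{D\le c\}$ and $C'=\Psi^{-1/2}C\Psi^{-1/2}$ have the same finite $\mu$-measure. By \eqref{eq:family}, $C$ is a superlevel set of the density of $K_m$. Hence $\Pr(K_m\in C')\le\Pr(K_m\in C)$.
\end{proof}

\section{Proofs of Theorem \ref{thm:exact} and Corollary \ref{cor:ci}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Upper bound.} Put $\Sigma$ in canonical form. By \eqref{eq:latent}, Lemma~\ref{lem:hide} applies with $\xi=(Z,H_1,\dots,H_r)$ and diagonal $\Omega_0$. Thus $\Sigma_E\in\mathcal N$, and a valid test satisfies $\E\bar\phi(K_p)\le\alpha$. By \eqref{eq:family}, the likelihood ratio of $K_{p+r}$ to $K_p$ is strictly decreasing in $D$. The Neyman--Pearson lemma gives $\E_\Sigma\phi\le\Pi_\alpha(n,p,r)$ and $\Pi_\alpha(n,p,r)>\alpha$. Pinsker's inequality and \eqref{eq:kl} bound the total variation distance between $K_p$ and $K_{p+r}$ by $r(n+2)/\{4(p-n+1)\}$. This proves \eqref{eq:tv}.

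\emph{Attainment.} Conditional independence passes to subvectors, so we may assume $k=l=r$. Let $q=p+r$ and $K=(\mathbf Z\mathbf Z^\top+\mathbf X\mathbf X^\top)/q$. Fix $0<c<c'<c_\alpha$, and let $\phi_\delta$ reject when
\[
D(K)\le c\qquad\text{and}\qquad\|\mathbf X-\mathbf Y\|_F\le\delta.
\]
We claim that $\phi_\delta$ is valid for small $\delta$. Under a null, write $\mathbf X=\mathbf ZB+\mathbf E$, where the rows of $\mathbf E$ have covariance $\Omega_{XX}$.

Suppose first that $\|\Omega_{XX}\|\ge\delta^2/\alpha^2$. Given $(Y,Z)$, some unit linear combination of $X-Y$ is normal with standard deviation at least $\delta/\alpha$. One observation then shows that $\Pr(\|\mathbf X-\mathbf Y\|_F\le\delta)\le\alpha$.

Suppose instead that $\|\Omega_{XX}\|<\delta^2/\alpha^2$. Let $K_0=(\mathbf Z\mathbf Z^\top+\mathbf ZBB^\top\mathbf Z^\top)/q$, so that
\[
K-K_0=(\mathbf X\mathbf E^\top+\mathbf E\mathbf X^\top-\mathbf E\mathbf E^\top)/q.
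\]
The set $\{D\le c\}$ is compact in the open cone, and $\|\mathbf X\|_F$ is bounded when $K$ lies in it. Hence there is $\gamma>0$, depending only on $n,q,c,c'$, such that $D(K)\le c$ and $\|\mathbf E\|_F\le\gamma$ imply $D(K_0)\le c'$. The vector $(Z,B^\top Z)$ has a covariance matrix of rank $p$. By Lemma~\ref{lem:rank} and Markov's inequality,
\[
\E_\Sigma\phi_\delta\le\Pr(D_p\le c')+\frac{nr\delta^2}{\alpha^2\gamma^2}.
\]
This is at most $\alpha$ for small $\delta$, uniformly over such nulls. The claim follows.

Now let $Z$, $X$ and $e$ be independent standard normal vectors, and let $Y=X+\delta^2e$. This alternative has rank $r$. Under it, $K$ has the law of $K_q$, and $\Pr(\|\mathbf X-\mathbf Y\|_F\le\delta)\to1$ as $\delta\to0$. The power of $\phi_\delta$ therefore tends to $\Pr(D_q\le c)$. Let $c\uparrow c_\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
Fix $\rho_0\in(-1,1)$. Let $\Omega_0$ be the largest multiple of the $2\times2$ correlation matrix with off-diagonal entry $\rho_0$ that satisfies $\Omega_0\preceq\Omega$. Then $\Omega-\Omega_0$ has rank at most one. Lemma~\ref{lem:hide} applies with $m=1$, and $\Sigma_E$ has partial correlation $\rho_0$. Applying it to $\phi=\mathbf 1\{\rho_0\notin\mathcal C\}$ gives $\Pr_\Sigma(\rho_0\in\mathcal C)\ge1-\Pi_\alpha(n,p,1)$. Integrate over $\rho_0$.
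\end{proof}

\section{Proofs of Proposition \ref{prop:test}, Theorem \ref{thm:iff} and Corollary \ref{cor:dense}}

We first record a variance bound that holds for any $V\sim N(0,\Gamma)$ and any fixed symmetric $\Gamma_1$. As an operator on symmetric matrices, the covariance of $VV^\top$ is $M\mapsto2\Gamma M\Gamma$. Its operator and Hilbert--Schmidt norms are both at most $2\|\Gamma\|_F^2\le4(\|\Gamma_1\|_F^2+Q)$, where $Q=\|\Gamma-\Gamma_1\|_F^2$. Expanding \eqref{eq:Qhat} around $\Gamma$ gives three uncorrelated random terms, and hence
\begin{equation}\label{eq:var}
\E\widehat Q=Q,\qquad\var\widehat Q\le2Qu+u^2,\qquad u=4(\|\Gamma_1\|_F^2+Q)/n_0.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
We begin with \eqref{eq:certificate}. Let $M$ be the cross-covariance matrix of $((\sqrt{w_j}X_j)_j,Z)$ and $((\sqrt{w_j}Y_j)_j,Z)$. Under a null, $\Sigma_{XY}=\Sigma_{XZ}\Sigma_{ZZ}^{-1}\Sigma_{ZY}$, so this square matrix of order $r+p$ has rank $p$. Since $I-M$ acts as the identity on its kernel, $\|I-M\|_F^2\ge r$.

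Write $M=\{\operatorname{diag}(a)\oplus I_p\}+F$. The matrix $F$ is a submatrix of $\Gamma-\Gamma_1$, and $L=-\sum_{j\le r}(1-a_j)F_{jj}$. Therefore
\[
r\le\|I-M\|_F^2=\sum_j(1-a_j)^2+2L+\|F\|_F^2\le r-s+2L+Q,
\]
where we used $0\le a_j\le1$. This is \eqref{eq:certificate}.

We may assume $\eta\le\alpha/100$, which forces $s\ge p/(n_0\eta)\ge200$. Since $\sum_jw_j^2\le s/\lambda$, we have $\|\Gamma_1\|_F^2\le p+4s/\lambda$. Up to a constant, $\widehat L$ is the sample mean of a quadratic form in $V$ whose symmetric matrix has operator norm at most $1/2$. Thus $\E\widehat L=L$ and $\var\widehat L\le\|\Gamma\|_F^2/(2n)$, which is at most $s\eta/2$ when $Q\le s$.

Consider a null. If $Q\ge s/2$, then $u/Q\le8\eta$. By \eqref{eq:var} and Chebyshev's inequality,
\[
\Pr(\widehat Q\le s/4)\le4(16\eta+64\eta^2)\le\alpha.
\]
If $Q<s/2$, then $L>s/4$ by \eqref{eq:certificate}, and $\Pr(\widehat L\le s/8)\le32\eta/s\le\alpha$. The test is therefore valid.

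If $Q\le s/8$ and $L\le s/16$, then $u\le4s\eta$. Hence $\Pr(\widehat Q>s/4)\le64(\eta+16\eta^2)\le75\eta$ and $\Pr(\widehat L>s/8)\le128\eta/s\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
\emph{Lower bound.} We may assume $\Lambda\ge1$. Apply Proposition~\ref{prop:test} with $\widetilde\Sigma=\Sigma$ and $\lambda=\sqrt\Lambda/n$. Then $s\ge d_\Sigma(1/n)/\sqrt\Lambda=p\sqrt\Lambda/n$. As $n_0\ge n/3$, we get $\eta\le15/\sqrt\Lambda+3/n$. The power is at least $1-100\eta/\alpha$, trivially so if $\eta>\alpha/100$.

\emph{Upper bound.} Use \eqref{eq:latent}, fix $m\le r$, and put $q=p+m$. Define a mixture of nulls as follows. Let $\xi=(Z,H_1,\dots,H_m)\sim N(0,\frac qpP_E)$ as in Lemma~\ref{lem:hide}. For $j>m$, let $H_j=u_j^\top\xi$, where the parameters $u_j\sim N(0,I_q/q)$ are independent of each other and of $E$. Every $H_j$ is now a linear function of $Z$, so almost every component belongs to $\mathcal N$.

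We bound the Kullback--Leibler divergence from this mixture to the alternative after adding the data matrix $\Xi$ of $\xi$ to the observations. As in Lemma~\ref{lem:hide}, $\Xi$ contributes $\operatorname{KL}(K_p\,\|\,K_q)$. Given $\Xi$, the pairs of columns $(\mathbf X_j,\mathbf Y_j)$ are independent under both laws, and they differ in distribution only for $j>m$. For such $j$, the difference $\mathbf X_j-\mathbf Y_j$ has the same law in both cases and is independent of the sum. The scaled sum $(\mathbf X_j+\mathbf Y_j)/\sqrt{2(1+\rho_j)}$ is $N(0,I_n)$ under the alternative. Under the mixture it is
\[
N\bigl(0,\ I_n+\kappa_j(K-I_n)\bigr),\qquad K=\Xi\Xi^\top/q,\qquad\kappa_j=\frac{2\rho_j}{1+\rho_j}.
\]
For $x\ge-\kappa_j$ we have $x-\log(1+x)\le x^2/\{2(1-\kappa_j)\}$. The conditional divergence of pair $j$ is therefore at most
\[
\frac{\kappa_j^2}{4(1-\kappa_j)}\|K-I_n\|_F^2=\frac{\rho_j^2}{1-\rho_j^2}\|K-I_n\|_F^2.
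\]
Now $\E\|K_p-I_n\|_F^2=n(n+1)/p$. With \eqref{eq:kl} and the best $m$, the total divergence is at most $\mathcal K$.

Pinsker's inequality gives the first upper bound. For the second, let a valid test have power $\beta$. Data processing gives $\mathcal K\ge-\log2-(1-\alpha)\log(1-\beta)$.

\emph{Consequences.} Take $m=\#\{j:n\rho_j^2\ge1\}$. Then both $m$ and $\sum_{j>m}n\rho_j^2$ are at most $2d_\Sigma(1/n)$. If $p/n$ stays away from one, it follows that $\mathcal K\le C(\Lambda^2+\Lambda)$. The remaining claims follow, since $\pi_\alpha\ge\alpha$ always.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
Put $S=\sum_j\rho_j^2$. Since $p/n=o(S)$ and $S\le k\le\sqrt p$, we have $S\to\infty$, $k=o(n)$ and $k^2/n=o(S)$.

The first covariate vector is $f\ell+\zeta$, with independent $f\sim N(0,1)$ and $\zeta\sim N(0,I_p)$. Hence $p/(P^\top\ell)^2=O_p(1)$, and
\[
J=\cov(P_\perp^\top Z\mid P^\top Z)=I+\frac{P_\perp^\top\ell\ell^\top P_\perp}{1+(P^\top\ell)^2}
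\]
satisfies $\|J-I\|_F=O_p(1)$. Given $P^\top Z$, the variable $H$ equals a constant plus $g^\top P_\perp^\top Z$, where $\|g\|^2=O(1/p)$. The blocks of $\Sigma^P$ are thus $\Omega+(g^\top Jg)bb^\top$, $bg^\top J$ and $J$. The first differs from $\Omega$ by $o_p(1)$ in Frobenius norm, and the second has Frobenius norm $o_p(1)$.

Given $P$, the matrix $\widetilde\Omega$ is a normalized Wishart matrix with $n_1-2$ degrees of freedom and mean equal to the first block. Therefore $\|\widetilde\Omega-\Omega\|=o_p(1)$ and $\|\widetilde\Omega-\Omega\|_F^2=o_p(S)$. With probability tending to one, the map to the canonical coordinates of the pilot has bounded norm, and
\[
s\asymp\sum_j\tilde\rho_j^2\asymp\|\widetilde\Omega_{XY}\|_F^2\asymp\|\Omega_{XY}\|_F^2\asymp S.
\]
Let $G$ be the difference between $\Sigma^P$ and the pilot in these coordinates, so that $\|G\|_F^2=o_p(S)$. As $w_j\le1$ and $\sum_jw_j^2\le s$, we obtain $Q\le\|G\|_F^2=o_p(s)$ and $|L|\le\sqrt s\,\|G\|_F=o_p(s)$. Also $\eta=o_p(1)$. Apply Proposition~\ref{prop:test} conditionally on the training sample.
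\end{proof}

\section{Proof of Theorem \ref{thm:limit}}

Write $\sigma_n=\sigma(n/p)$. Passing to subsequences, assume that $r\sigma_n\to\tau\in[0,\infty]$ and that $n/p$ converges.

\paragraph{Step 1: the normal limit.}
Suppose that $n/p\le x_0<1$, so that $\sigma_n\asymp n/p$. Comparing the sum in \eqref{eq:psi2} with an integral gives $\psi''(m)/\sigma_n^2\to1$, uniformly for $|m-p|\le C/\sigma_n=o(p)$. Put
\[
\mathcal G(K)=\frac{\E D_p-D(K)}{2\sigma_n}.
\]
If $j\sigma_n\to\tau'\in\R$, then \eqref{eq:family} gives, for each real $t$,
\[
\log\E e^{t\mathcal G(K_{p+j})}=\psi(p+j+t/\sigma_n)-\psi(p+j)-t\psi'(p)/\sigma_n\longrightarrow t\tau'+t^2/2.
\]
Hence
\begin{equation}\label{eq:clt}
\mathcal G(K_{p+j})\overset d\longrightarrow N(\tau',1).
\end{equation}
If $\tau<\infty$, then $\lim n/p<1$, and \eqref{eq:clt} yields $\Pi_\alpha(n,p,r)\to\Phi(\tau-z)$.

Since $\pi_\alpha\le\Pi_\alpha$, both assertions follow once we prove that $\liminf\pi_\alpha(\Sigma)\ge\Phi(\tau-z)$ whenever $n\rho_r^2\to\infty$. This is trivial for $\tau=0$. The case $\tau=\infty$ reduces to arbitrarily large finite $\tau$. Indeed, if $\lim n/p<1$, keep only the first $\lceil\tau'/\sigma_n\rceil$ canonical pairs, with $\tau'$ large. If $n/p\to1$, keep one pair and $\lfloor xp\rfloor$ observations, with $x<1$ close to one. From now on $0<\tau<\infty$, so that $n/p\le x_0<1$ and $r\asymp p/n$.

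\paragraph{Step 2: the test.}
Work in the canonical coordinates of the alternative, and keep only the $r$ correlated pairs. Put $R=\operatorname{diag}(\rho_j)$ and $\epsilon=(\sqrt n\rho_r)^{-1/4}\to0$. Form $\widehat Q$ as in \eqref{eq:Qhat}, now with $V=(n^{1/4}X,n^{1/4}Y,Z)$ and with $\Gamma_1$ the covariance of $V$ under the alternative. Then $\|\Gamma_1\|_F^2\le p+4nr\le Cnr$. Let $K=\mathbf Z\mathbf Z^\top/p$ and $c_0=(1-\sqrt{x_0})^2/2$. Fix $z'>z$, and reject when
\[
\text{(a) }\widehat Q\le r/\epsilon,\qquad\text{(b) }K\succeq c_0I_n,\qquad\text{(c) }\mathcal G(K)\ge z'-\tau.
\]
Under the alternative, (a) holds with probability tending to one by \eqref{eq:var}. So does (b), because the smallest singular value of $\mathbf Z$ exceeds $\sqrt p-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ \citep[Theorem II.13]{ds}. By \eqref{eq:clt}, the power tends to $\Phi(\tau-z')$.

We show that the rejection probability has limit superior at most $1-\Phi(z')<\alpha$ along every sequence of nulls. The test is then valid for all large $n$, and letting $z'\downarrow z$ completes the proof.

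\paragraph{Step 3: a null that passes (a) has many small eigenvalues.}
From here on, $\Sigma$ denotes the null covariance. If $Q\ge2r/\epsilon$, then $u/Q\le C(\epsilon+1/n)$ in \eqref{eq:var}, and (a) has probability tending to zero. We may therefore assume $Q<2r/\epsilon$, which gives
\[
\|\Sigma_{XY}-R\|_F^2\le\frac r{\epsilon n},\qquad
\|\Sigma_{XZ}\|_F^2+\|\Sigma_{YZ}\|_F^2\le\frac r{\epsilon\sqrt n}.
\]
Let $m_0$ be the number of eigenvalues of $\Sigma_{ZZ}$ below $\epsilon$. Splitting the spectrum at $\epsilon$ gives
\[
\Sigma_{XY}=\Sigma_{XZ}\Sigma_{ZZ}^{-1}\Sigma_{ZY}=M_1+M_2,\qquad
\operatorname{rank}M_1\le m_0,\qquad\|M_2\|_*\le\frac r{2\epsilon^2\sqrt n},
\]
where $\|\cdot\|_*$ is the nuclear norm. Hence
\[
(r-m_0)\rho_r\le\|R-M_1\|_*\le\frac r{\sqrt{\epsilon n}}+\frac r{2\epsilon^2\sqrt n}\le\frac{2r}{\epsilon^2\sqrt n}.
\]
It follows that $r-m_0\le2\epsilon^2r$. With $m=\min(m_0,r)$, we conclude that $m\sigma_n\to\tau$.

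\paragraph{Step 4: small eigenvalues act as missing dimensions.}
Write $K=p^{-1}\sum_j\nu_jg_jg_j^\top$, where $\nu_1\le\dots\le\nu_p$ are the eigenvalues of $\Sigma_{ZZ}$ and the $g_j\sim N(0,I_n)$ are independent. Set
\[
\Delta=\frac1p\sum_{j\le m}\nu_jg_jg_j^\top,\qquad a=\frac1p\sum_{j\le m}\nu_j\le\frac{C\epsilon}n,\qquad
K'=\frac{K-\Delta}{1-a}.
\]
The matrix $K'$ is independent of $\Delta$. It is the Gram matrix of Gaussian rows whose covariance has rank $p-m\ge n$.

Since $\E\tr\Delta=na\to0$, condition (b) implies $K'\succeq(c_0/2)I_n$ outside an event of vanishing probability. In that case, with $B=K'^{-1}-I_n$, comparing eigenvalue by eigenvalue gives
\[
\|B\|_F^2\le CD(K'),\qquad\tr\{B(I_n-K')\}=\tr(K'+K'^{-1}-2I_n)\le CD(K').
\]
We have $K-K'=\Delta-aK'$, and the gradient of $D$ at $K'$ is $-B$. By convexity,
\[
D(K)\ge D(K')-a\tr\{B(I_n-K')\}-\tr\{B(\Delta-aI_n)\}.
\]
Given $K'$, the last trace has mean zero and variance $2p^{-2}\sum_{j\le m}\nu_j^2\|B\|_F^2\le CaD(K')/p$. It is therefore at most $aD(K')+O_p(1/p)$, and
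\[
D(K)\ge(1-Ca)D(K')-O_p(1/p).
\]

Condition (c) says that $D(K)\le\E D_p+2\sigma_n(\tau-z')$, and the right side is $O(n^2/p)$ by \eqref{eq:kl}. Both $an^2/p$ and $1/p$ are $o(\sigma_n)$. On the rejection event, therefore, $\mathcal G(K')\ge z'-\tau-o_p(1)$. For any $\delta>0$, Lemma~\ref{lem:rank} and \eqref{eq:clt} with $j=-m$ now give
\[
\limsup\Pr(\text{reject})\le\lim\Pr\{\mathcal G(K_{p-m})\ge z'-\tau-\delta\}=1-\Phi(z'-\delta).
\]
Let $\delta\downarrow0$. \qed

\section{Proof of Theorem \ref{thm:align}}

\paragraph{Part 1.}
Let $\Theta$ be the precision matrix of $(X,Y,H)$. Since $\omega>0$, the product of the three numbers $-\Theta_{ij}$, $i<j$, is positive. There is thus a real vector $v$ with $v_iv_j=-\Theta_{ij}$ for $i\ne j$. The matrix $A=\Theta+vv^\top$ is diagonal and positive definite, and the Sherman--Morrison formula gives $\Theta^{-1}=A^{-1}+bb^\top$ for a real vector $b$. We may therefore write
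\[
(X,Y,H)=bH^*+(e_1,e_2,e_3),
\]
with independent, nondegenerate normal variables $H^*,e_1,e_2,e_3$.

By alignment, $Z-\E(Z\mid H)$ is independent of $(X,Y,H)$, and we take it to be independent of these four variables. Then $(Z,H^*)$ is nondegenerate in $\R^{p+1}$ and independent of $(e_1,e_2)$. Apply Lemma~\ref{lem:hide} with $\xi$ a whitened version of $(Z,H^*)$. Under $\Sigma_E$, the partial covariance is diagonal and both regressions are multiples of $H^*$. Thus $\Sigma_E$ is an aligned null, and the Neyman--Pearson lemma gives the bound.

\paragraph{Part 2.}
Condition on the training sample. Under an aligned null, $X$, $Y$ and $T$ are multiples of $H$ plus independent errors. If all three error variances are positive, the precision matrix of $(X,Y,T)$ is a diagonal matrix minus $vv^\top$. The product of its three partial correlations is then a positive multiple of $(v_1v_2v_3)^2$, and so is nonnegative. By continuity, this remains true when the error in $T$ vanishes.

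We can therefore choose signs $s_1,s_2,s_3$ with product $+1$ such that $s_i$ times the $i$th partial correlation is nonnegative. Rejection requires $t_1t_2t_3<0$, so some $s_it_i$ must fall below the negative of its critical value. Each one-sided $t$-test has its nominal level. The rejection probability is thus at most $(\alpha-2\alpha')+2\alpha'=\alpha$.

\paragraph{Part 3.}
The test is unchanged when $T$ is rescaled by a nonzero constant. We may assume that $T$ has unit variance and correlation $\sqrt{1-\delta}$ with $H$, where $\delta=\var(H\mid T)=o_p(n_2^{-1/2})$. Then $\cov(X,T)=c_X\sqrt{1-\delta}$ and $\cov(Y,T)=c_Y\sqrt{1-\delta}$. The partial correlations of $(X,Y,T)$ consequently differ from those of $(X,Y,H)$ by $o_p(n_2^{-1/2})$.

The statistics $t_2$ and $t_3$ are of order $\sqrt{n_2}$, while $t(1/n_2)=O(\sqrt{\log n_2})$. With probability tending to one, they exceed their critical values and have the signs of their population counterparts. Since $\omega<0$, the test then rejects exactly when $\operatorname{sign}(\rho)\,t_1>t(\alpha-2/n_2)$. This critical value tends to $z$. The statistic $\operatorname{sign}(\rho)\,t_1$ converges to $N(h,1)$ if $h<\infty$ and diverges to $+\infty$ otherwise. \qed

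\begin{thebibliography}{99}
\bibitem[Bekker and de Leeuw(1987)]{bekker}
P.~A. Bekker and J.~de Leeuw. The rank of reduced dispersion matrices. \emph{Psychometrika}, 52:125--135, 1987.

\bibitem[Cai and Ma(2013)]{caima}
T.~T. Cai and Z.~Ma. Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli}, 19:2359--2388, 2013.

\bibitem[Davidson and Szarek(2001)]{ds}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1, pages 317--366. North-Holland, 2001.

\bibitem[Eldan(2015)]{eldan}
R.~Eldan. An efficiency upper bound for inverse covariance estimation. \emph{Israel Journal of Mathematics}, 207:1--9, 2015.

\bibitem[Ingster et al.(2010)]{itv}
Y.~I. Ingster, A.~B. Tsybakov, and N.~Verzelen. Detection boundary in sparse regression. \emph{Electronic Journal of Statistics}, 4:1476--1526, 2010.

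\bibitem[Kong and Valiant(2018)]{kv}
W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.

\bibitem[Li and Li(2022)]{lili}
C.~Li and R.~Li. Linear hypothesis testing in linear models with high-dimensional responses. \emph{Journal of the American Statistical Association}, 117:1738--1750, 2022.

\bibitem[Lin et al.(2026)]{lin}
Y.~Lin, Z.~Zhou, S.~Shi, and X.~Sun. Projection-based partial correlation inference beyond sparsity. arXiv:2611.13657, 2026.

\bibitem[Lu(2026)]{lu}
J.~Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875, 2026.

\bibitem[Lundborg et al.(2022)]{lsp}
A.~R. Lundborg, R.~D. Shah, and J.~Peters. Conditional independence testing in Hilbert spaces with applications to functional data analysis. \emph{Journal of the Royal Statistical Society, Series B}, 84:1821--1850, 2022.

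\bibitem[Muirhead(1982)]{muirhead}
R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem[Onatski et al.(2013)]{omh}
A.~Onatski, M.~J. Moreira, and M.~Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Annals of Statistics}, 41:1204--1231, 2013.

\bibitem[Ren et al.(2015)]{ren}
Z.~Ren, T.~Sun, C.-H. Zhang, and H.~H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Annals of Statistics}, 43:991--1026, 2015.

\bibitem[Shah and Peters(2020)]{sp}
R.~D. Shah and J.~Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics}, 48:1514--1538, 2020.

\bibitem[Sugiura and Nagao(1968)]{sn}
N.~Sugiura and H.~Nagao. Unbiasedness of some test criteria for the equality of one or two covariance matrices. \emph{Annals of Mathematical Statistics}, 39:1686--1692, 1968.

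\bibitem[Thams and Lundborg(2026)]{thams}
N.~Thams and A.~R. Lundborg. Embedding-bias in conditional independence testing. arXiv:2610.11584, 2026.
\end{thebibliography}

\end{document}
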